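\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Simba in Steep Valleys: Coarse Steps Make the Cost of Flat Areas Logarithmic in the Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simba, proposed by Tsipinakis and Parpas, restricts a matrix gradient to a random coarse space and whitens its $r$ leading singular values. It was designed to cross flat areas as a low-rank Newton method would. Yet its known guarantees, like the general guarantees for the closely related Muon, degrade at least linearly with the largest curvature. We show that the design goal is met on a broad class of steep valleys. The objective is the sum of an arbitrary $L$-smooth, possibly non-convex function and a quadratic that is up to $\kappa$ times stiffer along $r$ unknown input directions. With a norm-preserving random coarse space and a simple step-size rule, Simba converges from every initial point at the rate of a proximal gradient method that is given the quadratic. The overhead is a factor of order $r^{3/2}\log(r+\kappa)$ at the default coarse dimension. This holds for the $\epsilon^{-2}$ rate of non-convex problems and for the linear rate of strongly convex ones, and it needs no spectral gap. The coarse space is the cause of the speed-up: the same iteration on the full gradient can need $\Omega(\kappa)$ steps.
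\end{abstract}

\section{Introduction}

We study the following problem in a matrix variable:
\begin{equation}\label{eq:problem}
\min_{X\in\R^{q\times d}} f(X):=\tfrac12\tr(X\Sigma X^T)+g(X).
\end{equation}
Here $g$ is any function with an $L$-Lipschitz gradient, and $\Sigma\succeq0$ has rank at most $r$. The nonzero eigenvalues of $\Sigma$ are arbitrary, and we call $\kappa:=\|\Sigma\|/L$ the \emph{stiffness}. The optimizer sees only $\nabla f$. The first term forms the walls of a valley, and the second shapes its comparatively flat floor.

One example is a least-squares layer $\frac12\|XA-B\|_F^2$ whose inputs have $r$ dominant directions, plus any smooth non-convex term. Another is an arbitrary smooth loss with a large quadratic penalty on $r$ constraints $Xa_i=b_i$. The Hessian can have $qr$ outlying eigenvalues, spread over $r$ different scales.

Simba \cite{simba} was proposed for crossing flat areas without second derivatives. Its construction raises two questions.

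\textbf{Question I: Can an outer product of gradients stand in for the Hessian?}
Simba borrows its preconditioner from low-rank Newton methods \cite{newsamp,sigmasvd}, which remove the leading eigenvalues of the Hessian from the rate. It replaces the Hessian by the outer product of a restricted gradient. The analysis in \cite{simba} uses only that this matrix is bounded above and below, and for \eqref{eq:problem} it gives an iteration bound at least proportional to $\kappa$. It therefore leaves open whether the replacement achieves its purpose.

\textbf{Question II: Is the coarse model only a way to save time?}
The rate in \cite{simba} is better for fine steps, which use the whole gradient, than for coarse steps. Its experiments, however, show very small coarse models leaving plateaus quickly. Ahn, Amsel and Langford \cite{dion2} later found that orthogonalizing a random submatrix works well for language models, and asked whether such updates have further benefits.

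We answer both questions for \eqref{eq:problem}. With the step-size rule of Algorithm~\ref{alg}, the stiffness enters the rate of Simba only through its logarithm, and this fails if the coarse model is removed. Throughout, $\|\cdot\|$ is the spectral norm. For a symmetric matrix $A$, the matrix $A\vee\theta$ is obtained by raising every eigenvalue below $\theta$ to $\theta$.

\begin{algorithm}[t]
\caption{Simba without momentum, with an oscillation-based step-size rule.}\label{alg}
\begin{algorithmic}
\Require $X_0$, $t_0$ (initial step-size), $r$ (rank), $n_\ell$ (coarse dimension), $\tau$ (curvature level), $\gamma$ (adaptation rate).
\For{$k=0,1,\dots$}
\State Draw $R_k\in\R^{n_\ell\times q}$ and set $P_k=R_k^T$, $G_k=\nabla f(X_k)$, $G_{\ell,k}=R_kG_k$
\State $Q_{\ell,k}=G_{\ell,k}G_{\ell,k}^T$, \quad $m_k=(\tau t_k/2)^2$, \quad $\theta_k=\max\{\lambda_{r+1}(Q_{\ell,k}),m_k\}$
\State $X_{k+1}=X_k-t_kP_k(Q_{\ell,k}\vee\theta_k)^{-1/2}G_{\ell,k}$ \quad (Simba step)
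\State $s_k=\frac12\big\|R_k\big(G_k+\nabla f(X_{k+1})\big)(G_{\ell,k}^TG_{\ell,k}\vee\theta_k)^{-1/2}\big\|_F$
\State $t_{k+1}=e^{-\gamma}t_k$ if $s_k\le\frac1{10}$ (\emph{contracting} step), and $t_{k+1}=e^{\gamma}t_k$ otherwise (\emph{expanding} step)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

Without restriction, truncation or eigenvalue floor, the Simba direction is the polar factor of the gradient. This is the direction of spectral descent \cite{carlson} and of Muon \cite{muon}. General convergence results for Muon and its low-rank variants \cite{kovalev,shen,he} rest on a descent lemma, whose smoothness constant is at least $(\kappa-1)L$ for \eqref{eq:problem}. Davis and Drusvyatskiy \cite{davis} show that inputs of low stable rank favour spectral steps, by comparing single steps. Clipping the leading singular values of a gradient is studied in \cite{jiang,yukhimchuk}.

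The closest result is due to Ma, Huang, Chi and Chen \cite{ma}. They prove condition-number-free rates for Muon on symmetric matrix factorization and on an in-context regression quadratic. Their proofs use initializations for which the dynamics decouple, exactly or approximately, into scalar recursions. In \eqref{eq:problem} the term $g$ couples all entries of $X$, so no such decoupling is available. Gonon, Mu\c{s}at and Boumal \cite{gonon} show that random errors in the polar step can help on the isotropic quadratic.

The idea that oscillations let an adaptive method sense curvature is developed, heuristically and empirically, by Cohen et al.\ \cite{central}. Reducing the step-size when successive gradients oppose each other goes back to Kesten \cite{kesten}. The function $\Psi$ in our proof is a variant of the forward--backward envelope \cite{fbe}.

Stiffness can also be removed by other means. The proximal gradient method does so when $\Sigma$ is given \cite{beck}, and one could try to estimate $\Sigma$ from stored gradients. Kelner et al.\ \cite{bsls} interleave step-sizes to minimize sums of non-interacting strongly convex functions of different scales. Our subject is what Simba itself achieves. It carries no estimate of $\Sigma$ from one iteration to the next.

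\subsection{Contributions}

Let $p=n_\ell/q$, so that the default of \cite{simba} is $p=1/2$. Let $\Lambda=\log(3r+\kappa)$, and let $\Delta$ bound the initial gap. We prove three results.
\begin{enumerate}
\item For every non-convex $g$, every $\Sigma$ and every initial point, Algorithm~\ref{alg} finds and certifies a point with proximal gradient of norm at most $\epsilon$ in
\[
O\big((r/p)^{3/2}\Lambda\,(1+L\Delta/\epsilon^2)\big)
\]
iterations, with high probability (Theorem~\ref{thm:nonconvex}). The term $L\Delta/\epsilon^2$ is unavoidable in high dimension even when $\Sigma=0$ \cite{carmon}.
\item If $f$ is $\mu$-strongly convex, each halving of the error bound takes $O((r/p)^{3/2}\Lambda L/\mu)$ iterations (Theorem~\ref{thm:convex}). For least squares, $L/\mu$ is the condition number that remains after deleting the $r$ largest eigenvalues of $AA^T$.
\item With fine steps, the same algorithm needs more than $\kappa/8$ iterations on a quadratic with $r=1$ and $L=\mu$ (Theorem~\ref{thm:fine}).
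\end{enumerate}
The objective need not decrease along the iterates, because they bounce between the walls. In its place we use a Lyapunov function built from a truncated log-determinant of the outer product of the gradient.

\section{Description of the Algorithm}

We first recall the method that serves as our benchmark. We then explain the iteration and the role of the coarse model.

\subsection{Background Knowledge - The Proximal Gradient}

A method that knows $\Sigma$ can treat the walls exactly and linearize only $g$. Its step is
\begin{equation}\label{eq:prox}
X^\flat=X-\tfrac1L\cG(X),\qquad \cG(X):=L\,\nabla f(X)(\Sigma+LI)^{-1}.
\end{equation}
It reaches $\|\cG(X)\|_F\le\epsilon$ in $O(L\Delta/\epsilon^2)$ steps \cite[Chapter 10]{beck}. We use the same measure of stationarity. Since $\nabla f(X^\flat)=\cG(X)+\nabla g(X^\flat)-\nabla g(X)$,
\begin{equation}\label{eq:flat}
\|\nabla f(X^\flat)\|_F\le2\|\cG(X)\|_F .
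\end{equation}
Thus a point with $\|\cG(X)\|_F\le\epsilon$ lies within $\epsilon/L$ of a point whose gradient has norm at most $2\epsilon$.

\subsection{Simba and the Step-Size Rule}

Simba keeps the $r$ largest eigenvalues of $Q_{\ell,k}$, replaces the others by the $(r+1)$-th, and bounds all of them below by a floor. The result is exactly $Q_{\ell,k}\vee\theta_k$. Algorithm~\ref{alg} therefore uses the direction of \cite{simba}, with an exact truncated SVD. The additions are the rule for $t_k$ and the tie between the floor and $t_k$. The test $s_k$ reuses the truncated SVD and the next gradient.

On singular values below the threshold $\sqrt{\theta_k}$, and as long as $\theta_k=m_k$, the update is a coarse gradient step with step-size $2/\tau$. We will take $\tau$ proportional to $L$ and only logarithmic in $\kappa$. This step is unstable on steep walls, and whitening turns the instability into an oscillation of amplitude about $t_k$. In a perfect oscillation $R_kG_{k+1}=-R_kG_k$, and $s_k$ measures the failure of this identity. The step-size shrinks only when the iteration does little but oscillate.

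The difficulty is that whitening suppresses every part of the gradient whose columns lie in the span of the oscillation. With fine steps this span can stay fixed, and progress along the floor is then blocked. A coarse step instead reflects the oscillation through a fresh random subspace, which uncovers the blocked part. The analysis makes this precise without identifying the oscillating directions.

\section{Convergence Analysis}

We treat coarse steps first, for non-convex and then for strongly convex functions, and fine steps last. Below, $c>0$ is a sufficiently small absolute constant, fixed in the proof of Theorem~\ref{thm:nonconvex}.

\begin{assumption}\label{ass:f}
The function $f$ has the form \eqref{eq:problem}, where $\Sigma\succeq0$ has rank at most $r$, $r\ge1$, and $\|\nabla g(X)-\nabla g(Y)\|_F\le L\|X-Y\|_F$ for all $X,Y$. Moreover, $f^*:=\inf f>-\infty$.
\end{assumption}

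\begin{assumption}\label{ass:R}
The operators $R_k$ are independent, $R_kR_k^T=I$, and $p:=n_\ell/q\le1/2$. With $\eta:=c\,r^{-3/2}$, every fixed $x\in\R^q$ satisfies
\[
\mathbb P\Big(\big|\,p^{-1}\|R_kx\|^2-\|x\|^2\big|>\eta\|x\|^2\Big)\le\zeta .
\]
\end{assumption}

This is the Johnson--Lindenstrauss property. A uniformly random coarse space has it with $\zeta=2\exp(-c_0n_\ell\eta^2)$, where $c_0$ is an absolute constant \cite[Lemma 5.3.2]{vershynin}. So $n_\ell$ of order $r^3\log(1/\zeta)$ suffices. Uniform row sampling, as in \cite{simba}, has the property if it is preceded by a randomized Hadamard transform \cite{ailon}, at the price of a further logarithm. Row sampling alone does not have it.

\begin{assumption}\label{ass:par}
For some $\Lambda\ge\log(3r+\kappa)$, the parameters are
\[
\gamma=\frac{cp}{r\Lambda},\qquad \tau=\frac{6L\sqrt{pr}}{\gamma},\qquad t_0=5\sqrt{\gamma\Delta/\tau},
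\]
where $\Delta>0$ and $\Delta\ge f(Y)-f^*+\tau\|Y-X_0\|_F^2$ for some $Y$.
\end{assumption}

The choice $Y=X_0$ gives the usual initial gap. If $X_0$ lies high on a wall, one can take $Y$ on the floor, and the height of the wall then does not enter $\Delta$.

The proofs use the functions
\[
\phi(x):=\begin{cases}x,&x\le1,\\ 1+\log x,&x\ge1,\end{cases}\qquad \Phi(A):=\tr\phi(A).
\]
Since $\phi$ is concave and continuously differentiable, so is $\Phi$ on symmetric matrices, and $\nabla\Phi(A)=(A\vee1)^{-1}$ \cite{lewis}. The following deterministic lemma is the core of the argument.

\begin{lemma}\label{lem:key}
Let $\hat H\in\R^{q\times d}$ and $\Sigma\succeq0$. Define $S=\Sigma\vee1$ and
\begin{gather*}
\hat\Gamma=\hat H^T\hat H,\qquad W=(\hat\Gamma\vee1)^{1/2},\qquad D=\hat HW^{-1},\qquad K=D^TD,\\
B=\hat H-D\Sigma,\qquad J=BW^{-1},\qquad C=\Sigma K\Sigma+B^TB,\qquad \cE=\langle D,BS^{-1}\rangle .
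\end{gather*}
\begin{enumerate}
\item[(a)] $\Phi(C)\ge\Phi(\hat\Gamma)-2\cE+\psi$, where $\psi:=\dfrac{\|J\|_F^2}{3(1+\|J\|_F^2)}$.
\item[(b)] If $\|J\|_F\le1/9$, then $\|BS^{-1}\|_F\le2/9$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We chain three inequalities. First, $D\Sigma=\hat H-B$ gives $\Sigma K\Sigma\preceq2\hat\Gamma+2B^TB$. Hence
\[
C\vee1\preceq C+I\preceq3(W^2+B^TB)=3W(I+J^TJ)W .
\]
By concavity of $\Phi$,
\begin{equation}\label{eq:k1}
\Phi(C)-\Phi(\Sigma K\Sigma)\ge\tr\big(B(C\vee1)^{-1}B^T\big)\ge\tfrac13\tr\big(J(I+J^TJ)^{-1}J^T\big)\ge\psi .
\end{equation}

Second, $0\preceq K\preceq I$, and $\Sigma K\Sigma$ has the same eigenvalues as $K^{1/2}\Sigma^2K^{1/2}$. Let $(u_j)$ be an orthonormal eigenbasis of the latter, and put $y_j=K^{1/2}u_j$. Since $\|y_j\|\le1$ and $\phi(0)=0$, Jensen's inequality gives
\begin{equation}\label{eq:k2}
\Phi(\Sigma K\Sigma)=\sum_j\phi(y_j^T\Sigma^2y_j)\ge\sum_jy_j^T\phi(\Sigma^2)y_j=\tr\big(K\phi(\Sigma^2)\big).
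\end{equation}

Third, for $w\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:scalar}
\phi(w^2)-\phi(\lambda^2)\le\frac{2(w-\lambda)}{\max\{\lambda,1\}} .
\end{equation}
For $\lambda\ge1$ this is $\log(w/\lambda)\le w/\lambda-1$. For $\lambda<1$ it follows from $\log w\le w-1$ and $1-\lambda^2\le2(1-\lambda)$. Let $(v_j)$ be a common orthonormal eigenbasis of $K$ and $W$, with eigenvalues $k_j$ and $w_j$. Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Sum \eqref{eq:scalar} over the pairs $(w_j,\lambda_i)$ with weights $k_j\langle v_j,e_i\rangle^2$. Since $K\phi(W^2)=\phi(\hat\Gamma)$ and $D^T\hat H=KW$, the result is
\begin{equation}\label{eq:k3}
\Phi(\hat\Gamma)-\tr\big(K\phi(\Sigma^2)\big)\le2\tr(KWS^{-1})-2\tr(K\Sigma S^{-1})=2\cE .
\end{equation}
Inequalities \eqref{eq:k1}, \eqref{eq:k2} and \eqref{eq:k3} prove (a).

(b) Put $w=\|WS^{-1}\|$. From $\hat HS^{-1}=D\Sigma S^{-1}+JWS^{-1}$ we get $\|\hat HS^{-1}\|\le1+w/9$. From $W^2\preceq\hat\Gamma+I$ we then get $w^2\le(1+w/9)^2+1$, so $w\le2$. Finally, $\|BS^{-1}\|_F\le w\|J\|_F$.
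\end{proof}

\begin{theorem}\label{thm:nonconvex}
Let Assumptions \ref{ass:f}, \ref{ass:R} and \ref{ass:par} hold, and let $\epsilon>0$. For an absolute constant $C_0$, set
\[
T=\Big\lceil C_0\Big(\frac{\tau\Delta}{p\,\epsilon^2}+\frac1\gamma\Big)\Big\rceil=O\Big((r/p)^{3/2}\Lambda\,\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big).
\]
With probability at least $1-2d^2T\zeta$, Algorithm~\ref{alg} takes a contracting step $k<T$ with $\tau t_k\le2\sqrt p\,\epsilon$, and every such step satisfies $\|\cG(X_k)\|_F\le\epsilon$.
\end{theorem}

\begin{proof}
Dividing $f$, $L$, $\Delta$, $\epsilon$ and $\tau$ by $\tau$ changes neither the iterates nor the claim. So assume $\tau=1$. Then
\begin{equation}\label{eq:par}
L=\frac{\gamma}{6\sqrt{pr}}\le\min\Big\{\frac cr,\frac{\gamma}{4p}\Big\},\qquad r\gamma\le cp .
\end{equation}
In this proof $O(\cdot)$ hides absolute constants that do not depend on $c$.

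Let $S=\Sigma\vee1$, and let $\Theta$ be the orthogonal projector onto $\ker\Sigma$. For any $M\in\R^{q\times d}$, the matrix $M-M\Theta$ has rank at most $r$. Hence $\sum_{i>r}\sigma_i(M)^2\le\|M\Theta\|_F^2$, and in particular
\begin{equation}\label{eq:tail}
\|M\Theta\|_F\le1\quad\Longrightarrow\quad\sigma_{r+1}(M)\le1\quad\text{and}\quad\sum_i\min\{\sigma_i(M)^2,1\}\le2r .
\end{equation}
Define
\[
a_k=\frac{t_k}{2\sqrt p},\qquad H_k=\frac{G_k}{a_k},\qquad \Gamma_k=H_k^TH_k,\qquad \hat H_k=\frac{P_kR_kH_k}{\sqrt p},\qquad \varrho^2=\frac{4pr}{\gamma}=\frac{4r^2\Lambda}{c}.
\]
We will show by induction that
\begin{equation}\label{eq:inv}
\|H_k\Theta\|_F\le\tfrac12\qquad\text{and}\qquad\|H_kS^{-1}\|_F\le\varrho .
\end{equation}
When discussing a single iteration we drop the index $k$ and use the notation of Lemma~\ref{lem:key}.

\medskip\noindent\textbf{Step 1: An envelope and the initial point.}
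Assumption~\ref{ass:f} gives, with $G=\nabla f(X)$,
\begin{equation}\label{eq:taylor}
\big|f(X+E)-f(X)-\langle G,E\rangle-\tfrac12\tr(E\Sigma E^T)\big|\le\tfrac L2\|E\|_F^2 .
\end{equation}
Let $\Omega=S^{-1}-S^{-2}$, so that $0\preceq\Omega\preceq S^{-1}$ and $I-\Omega\Sigma=S^{-1}$. Define
\[
\Psi(X)=f(X)-\tfrac12\tr(G\Omega G^T).
\]
Take $E=-GS^{-1}$ in \eqref{eq:taylor}. Since $\Sigma\preceq S$ and $L\le1/2$,
\begin{equation}\label{eq:env}
f(X-GS^{-1})+\tfrac14\|GS^{-1}\|_F^2\le\Psi(X)\le f(X).
\end{equation}

Let $Y$ be as in Assumption~\ref{ass:par}. By \eqref{eq:env}, $\|\nabla f(Y)S^{-1}\|_F^2\le4(f(Y)-f^*)$. Taking $E=-\nabla f(Y)\Theta/L$ in \eqref{eq:taylor} gives $\|\nabla f(Y)\Theta\|_F^2\le2L(f(Y)-f^*)$. Moreover,
\[
G_0=\nabla f(Y)+(X_0-Y)\Sigma+\nabla g(X_0)-\nabla g(Y).
\]
The Cauchy--Schwarz inequality now yields $\|G_0S^{-1}\|_F\le\frac52\sqrt\Delta$ and $\|G_0\Theta\|_F\le\frac52\sqrt{L\Delta}$. Since $a_0^2=25\gamma\Delta/(4p)$, we get $\|H_0S^{-1}\|_F^2\le p/\gamma$ and $\|H_0\Theta\|_F^2\le Lp/\gamma\le1/4$. So \eqref{eq:inv} holds for $k=0$.

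The lower bound in \eqref{eq:taylor} and $\Sigma+(2-L)I\succeq S$ give
\[
f(Y)+\|Y-X_0\|_F^2\ge f(X_0)-\tfrac12\tr(G_0S^{-1}G_0^T)=\Psi(X_0)-\tfrac12\|G_0S^{-1}\|_F^2 .
\]
Hence $\Psi(X_0)-f^*\le5\Delta$.

\medskip\noindent\textbf{Step 2: The random events.}
Let $V=(\Gamma+I)^{1/2}$ and $N=\Gamma-\hat\Gamma$. Fix an orthonormal eigenbasis $(e_i)$ of $\Sigma$. We require
\begin{align}
\big|\|\hat He_i\|^2-\|He_i\|^2\big|&\le\eta\|He_i\|^2\quad\text{for all }i,\label{eq:E1}\\
\|V^{-1}NV^{-1}\|_F&\le\eta\|HV^{-1}\|_F^2 .\label{eq:E2}
\end{align}
The matrix $H_k$ is determined by $R_0,\dots,R_{k-1}$. Apply Assumption~\ref{ass:R} to the vectors $He_i$, to the normalized nonzero columns of $HV^{-1}$, and to the pairwise sums and differences of those columns. These are at most $2d^2$ vectors. The first group gives \eqref{eq:E1}. By polarization, the others bound each entry of $V^{-1}NV^{-1}$ by $\eta$ times the product of the two column norms, which gives \eqref{eq:E2}.

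Thus both inequalities hold for all $k<T$ with probability at least $1-2d^2T\zeta$. The rest of the proof is deterministic on this event.

\medskip\noindent\textbf{Step 3: One iteration.}
Suppose \eqref{eq:inv} holds at iteration $k<T$. By \eqref{eq:E1}, $\|\hat H\Theta\|_F\le1$. We have $G_\ell^TG_\ell=pa^2\hat\Gamma$ and $m=pa^2$, so \eqref{eq:tail} gives $\theta=m$ and $\|D\|_F^2\le2r$. The update is therefore $X_{k+1}=X-tD$, and
\begin{equation}\label{eq:step}
\frac{G_{k+1}}{a}=\bar H+\xi,\qquad \bar H:=H-2\sqrt p\,D\Sigma,\qquad\|\xi\|_F\le2\sqrt p\,L\|D\|_F\le\frac\gamma2 .
\end{equation}
Since $PRD=D$, we have $H^TD=\sqrt p\,\hat H^TD=\sqrt p\,KW\succeq0$. It follows that $\langle HS^{-1},D\Sigma S^{-1}\rangle\ge0$, and so
\begin{equation}\label{eq:growth}
\bar H\Theta=H\Theta,\qquad\|\bar HS^{-1}\|_F^2\le\|HS^{-1}\|_F^2+4pr\le(1+\gamma)\varrho^2 .
\end{equation}

The test equals $s_k=\|J+PR\,\xi W^{-1}/(2\sqrt p)\|_F$, so $|s_k-\|J\|_F|\le c$. At an expanding step this gives $\|J\|_F\ge1/11$, and hence
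\begin{equation}\label{eq:up}
\psi\ge1/400 .
\end{equation}
At a contracting step it gives $\|J\|_F\le1/9$. Then Lemma~\ref{lem:key}(b), the identity $\hat H=D\Sigma+B$ and \eqref{eq:E1} show that
\begin{equation}\label{eq:cert}
\|HM\|_F\le1.1\sqrt r\,\|\Sigma M\|+\tfrac14\|SM\|\qquad\text{for every function $M$ of $\Sigma$.}
\end{equation}

We can now close the induction. At an expanding step, $H_{k+1}=e^{-\gamma}(\bar H+\xi)$. By \eqref{eq:growth},
\[
\|H_{k+1}\Theta\|_F\le e^{-\gamma}\tfrac{1+\gamma}{2}\le\tfrac12,\qquad
\|H_{k+1}S^{-1}\|_F\le e^{-\gamma}\big(\sqrt{1+\gamma}\,\varrho+\tfrac\gamma2\big)\le\varrho .
\]
At a contracting step, $H_{k+1}=e^{\gamma}(\bar H+\xi)$. By \eqref{eq:cert}, $\|H\Theta\|_F\le1/4$ and $\|HS^{-1}\|_F^2\le2r$. Hence $\|H_{k+1}\Theta\|_F\le e^\gamma(\frac14+\frac\gamma2)\le\frac12$ and $\|H_{k+1}S^{-1}\|_F\le e^\gamma(2\sqrt r+\frac\gamma2)\le\varrho$. Thus \eqref{eq:inv} holds for all $k\le T$.

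\medskip\noindent\textbf{Step 4: The change in $\Psi$.}
Bound $f(X_{k+1})$ from above by \eqref{eq:taylor} with $E=-tD$. Bound the other term of $\Psi$ by
\[
\tr(G_{k+1}\Omega G_{k+1}^T)\ge a^2\tr(\bar H\Omega\bar H^T)+2a^2\langle\bar H\Omega,\xi\rangle .
\]
Using $I-\Omega\Sigma=S^{-1}$, we obtain
\[
\Psi(X_{k+1})-\Psi(X_k)\le-t\langle GS^{-1},D\rangle+\tfrac{t^2}2\langle D\Sigma S^{-1},D\rangle+\tfrac{Lt^2}2\|D\|_F^2+a^2\|\bar HS^{-1}\|_F\|\xi\|_F .
\]
The first two terms sum to $-2pa^2\cE$. The third is at most $4pa^2rL\le4cpa^2$. The fourth is at most $a^2\varrho\gamma\le2\sqrt c\,pa^2$. Therefore
\begin{equation}\label{eq:dPsi}
\Psi(X_{k+1})-\Psi(X_k)\le pa^2\big(-2\cE+O(\sqrt c)\big).
\end{equation}

\medskip\noindent\textbf{Step 5: The change in $\Phi$.}
Expanding $\bar H^T\bar H$ and $C$, with $H^TD=\sqrt p\,\hat H^TD$, gives
\begin{equation}\label{eq:mix}
\bar H^T\bar H=\Gamma+2p(C-\hat\Gamma)=(1-2p)\Gamma+2p(C+N).
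\end{equation}
This is a convex combination because $p\le1/2$. It is the point at which the coarse model is essential. By concavity,
\begin{equation}\label{eq:conc}
\Phi(\bar H^T\bar H)-\Phi(\Gamma)\ge2p\big(\Phi(C+N)-\Phi(\Gamma)\big).
\end{equation}

To remove the sampling error $N$, we claim that
\begin{equation}\label{eq:sketch}
\big|\tr\big(N(A\vee1)^{-1}\big)\big|\le15c\qquad\text{for }A\in\{\hat\Gamma,\;C+N\}.
\end{equation}
By \eqref{eq:E2} and \eqref{eq:tail}, $\|V^{-1}NV^{-1}\|_F\le2c/\sqrt r$. Also $C\succeq\hat\Gamma/2$, because $\hat H=D\Sigma+B$. For both choices of $A$ it follows that $A\succeq\Gamma/2-2cV^2$, and so
\[
A\vee1\succeq\tfrac12(A+I)\succeq\tfrac15V^2 .
\]
Next, $\Theta C\Theta=\Theta\hat\Gamma\Theta$. Hence $\Theta A\Theta$ equals $\Theta\hat\Gamma\Theta$ or $\Theta\Gamma\Theta$, and its norm is at most $1$. So $A$ has at most $r$ eigenvalues above $1$. Consequently
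\[
U:=V\big((A\vee1)^{-1}-\Theta\big)V
\]
has rank at most $2r$. It is the difference of two positive semidefinite matrices, of norms at most $5$ and $\|\Theta V^2\Theta\|\le5/4$. Thus $\|U\|_F\le5\sqrt{2r}$. Finally, $|\tr(N\Theta)|\le\eta/4$ by \eqref{eq:E1}. The identity $\tr(N(A\vee1)^{-1})=\tr(N\Theta)+\langle V^{-1}NV^{-1},U\rangle$ now proves \eqref{eq:sketch}.

The tangent inequalities for $\Phi$ at $\hat\Gamma$ and at $C+N$ give $\Phi(\Gamma)\le\Phi(\hat\Gamma)+15c$ and $\Phi(C)\le\Phi(C+N)+15c$. Together with \eqref{eq:conc} and Lemma~\ref{lem:key}(a), they yield
\[
\Phi(\bar H^T\bar H)-\Phi(\Gamma)\ge2p(-2\cE+\psi-30c).
\]

It remains to pass from $\bar H$ to $H_{k+1}=e^{\pm\gamma}(\bar H+\xi)$. Adding $\xi$ and rescaling both stay within the set $\{M:\|M\Theta\|_F\le1\}$. The gradient of $M\mapsto\Phi(M^TM)$ is $2M(M^TM\vee1)^{-1}$. By \eqref{eq:tail}, on this set it has Frobenius norm at most $2\sqrt{2r}$, and its inner product with $M$ lies in $[0,4r]$. The two operations therefore change the value by at most $\sqrt{2r}\,\gamma+4r\gamma\le6cp$. Hence
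\begin{equation}\label{eq:dPhi}
\Phi(\Gamma_{k+1})-\Phi(\Gamma_k)\ge p\big(-4\cE+2\psi-66c\big).
\end{equation}

We also need the range of $\Phi$. By \eqref{eq:inv}, $\|H_k\|\le\varrho\|S\|\le\varrho e^\Lambda$, and $\log\varrho^2\le3\Lambda+\log(1/c)$. The eigenvalues of $\Gamma_k$ beyond the $r$-th contribute at most $1$ to $\Phi(\Gamma_k)$. So
\begin{equation}\label{eq:range}
0\le\gamma\,\Phi(\Gamma_k)\le\gamma r\Lambda\big(7+\log(1/c)\big)=O(\sqrt c)\,p .
\end{equation}

\medskip\noindent\textbf{Step 6: The Lyapunov function.}
Define
\[
\cV_k=2\big(\Psi(X_k)-f^*\big)+a_k^2\Big(\frac{p}{800\gamma}-\Phi(\Gamma_k)\Big).
\]
The quantity $\cE$, whose sign is unknown, cancels between \eqref{eq:dPsi} and \eqref{eq:dPhi}:
\[
\cV_{k+1}-\cV_k\le pa_k^2\big(-2\psi+O(\sqrt c)\big)+(a_{k+1}^2-a_k^2)\Big(\frac{p}{800\gamma}-\Phi(\Gamma_{k+1})\Big).
\]
By \eqref{eq:range}, the last term equals $pa_k^2(\pm\frac1{400}+O(\sqrt c))$, with the plus sign at expanding steps. At those steps $2\psi\ge2/400$ by \eqref{eq:up}, and at contracting steps $\psi\ge0$. In both cases the right-hand side is at most $pa_k^2(-\frac1{400}+O(\sqrt c))$. We fix $c$ so small that all the preceding estimates hold and
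\begin{equation}\label{eq:lyap}
\cV_{k+1}\le\cV_k-\frac{pa_k^2}{800},\qquad \cV_k\ge2\big(\Psi(X_k)-f^*\big)\ge0 .
\end{equation}
Step 1 gives $\cV_0\le11\Delta$.

Suppose no contracting step $k<T$ has $a_k\le\epsilon$. Then $a_k\ge\min\{a_0,e^{-\gamma}\epsilon\}$ for all $k<T$, and \eqref{eq:lyap} gives
\[
T\,p\min\{a_0^2,e^{-2\gamma}\epsilon^2\}\le8800\,\Delta .
\]
Since $pa_0^2=25\gamma\Delta/4$, this is false for $C_0$ large enough. Finally, at a contracting step, \eqref{eq:cert} with $M=L(\Sigma+LI)^{-1}$ gives
\begin{equation}\label{eq:stat}
\|\cG(X_k)\|_F\le a_k\big(1.1\sqrt r\,L+\tfrac14\big)\le a_k ,
\end{equation}
which completes the proof.
\end{proof}

The theorem also covers the decoupled, layer-wise setting of \cite{simba}. Place the layers on the diagonal of $X$, take $\Sigma$ and $R_k$ block diagonal with a common ratio $p$, and let $r$ be the total rank. Since $\theta_k=m_k$, each layer is then preconditioned separately, while $g$ may couple the layers arbitrarily.

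Under strong convexity, the same algorithm converges linearly. It does not need to know the modulus.

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{ass:f}, \ref{ass:R} and \ref{ass:par} hold. Let $f$ be $\mu$-strongly convex with $0<\mu\le L$ and minimizer $X^*$. For every $T$, with probability at least $1-2d^2T\zeta$,
\[
\|X_k-X^*\|_F^2\le\frac{22\Delta}{\mu}\Big(1-\frac{p\mu}{5600\,\tau}\Big)^k\qquad\text{for all }k\le T .
\]
In particular, $O\big((r/p)^{3/2}\Lambda\,(L/\mu)\log(2+\Delta/(\mu\epsilon^2))\big)$ iterations suffice to reach distance $\epsilon$.
\end{theorem}

\begin{proof}
Keep the normalization, the notation and the event of the previous proof. We first show that $\cV_k\le7a_k^2/\mu$ for all $k\le T$.

Consider a contracting step. By \eqref{eq:flat}, \eqref{eq:stat} and strong convexity, $f(X^\flat)-f^*\le2a^2/\mu$. The lower bound in \eqref{eq:taylor} gives
\[
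\Psi(X)-f(X^\flat)\le\tfrac12\tr\Big(G\big[(\Sigma+3LI)(\Sigma+LI)^{-2}-\Omega\big]G^T\Big).
\]
At an eigenvalue $\lambda<1$ of $\Sigma$, the bracket is at most $3/(\lambda+L)$. At $\lambda\ge1$, it is at most $(1+3L)/\lambda^2$. So it is bounded by $M^2:=3(\Sigma+LI)^{-1}S^{-1}$.

We have $\|\Sigma M\|^2\le3$ and $\|SM\|^2\le3/L$. Hence \eqref{eq:cert} and $rL\le c$ give $\|HM\|_F^2\le1/L$. Thus $\Psi(X)-f^*\le5a^2/(2\mu)$. Since $p/\gamma\le1/(4\mu)$ by \eqref{eq:par}, we get $\cV_k\le6a_k^2/\mu$. Then $\cV_{k+1}\le\cV_k\le7a_{k+1}^2/\mu$.

An expanding step decreases $\cV_k$ and increases $a_k$, so it preserves the bound. Initially, $\cV_0/a_0^2\le44p/(25\gamma)\le1/\mu$. The bound therefore always holds, and \eqref{eq:lyap} gives $\cV_{k+1}\le(1-p\mu/5600)\cV_k$.

Finally, let $\hat X=X_k-G_kS^{-1}$. By \eqref{eq:env} and $\mu\le1/2$,
\[
\tfrac\mu4\|X_k-X^*\|_F^2\le\tfrac\mu2\|\hat X-X^*\|_F^2+\tfrac14\|X_k-\hat X\|_F^2\le\Psi(X_k)-f^*\le\tfrac12\cV_k .
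\]
The claim follows from $\cV_0\le11\Delta$.
\end{proof}

Consider $f(X)=\frac12\|XA-B\|_F^2$, where $AA^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and $r<d$. Take $\Sigma$ to be the best rank-$r$ approximation of $AA^T$. Then $L/\mu=\lambda_{r+1}/\lambda_d$. This is the condition number left by a low-rank Newton method that computes the $qr$ leading eigenvectors of the Hessian. Simba obtains it from $r$ singular vectors of one coarse gradient.

For fine steps $p=1$, and \eqref{eq:mix} is no longer a convex combination. The next theorem shows that the conclusion fails too. The case $\gamma=0$ is a constant step-size.

\begin{theorem}\label{thm:fine}
Let $d=2$, $q\ge2$, $r=1$ and $f(X)=\frac\kappa2\|Xe_1\|^2+\frac12\|Xe_2\|^2$, so that $L=\mu=1$ and $X^*=0$. Run Algorithm~\ref{alg} with $R_k=I$ and any $\tau\ge1$, $t_0>0$ and $\gamma\in[0,\frac1{100}]$. Start from $X_0=u\,(t_0/2,\ 1)$, where $u\in\R^q$ is a unit vector. If $\kappa\ge10^3\max\{\tau,1/t_0\}^2$, then
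\[
\|X_k-X^*\|_F\ge\tfrac12\quad\text{and}\quad\|\cG(X_k)\|_F\ge\tfrac12\qquad\text{for all }k\le\kappa/8 .
\]
\end{theorem}

\begin{proof}
The iterates keep the form $X_k=u\,(x_k,y_k)$. The gradient is $uv^T$ with $v=(\kappa x_k,y_k)^T$. Set
\[
z_k=\frac{2|x_k|}{t_k},\qquad z_*=\frac2{1+e^\gamma}\in[0.99,1],\qquad\underline t=\min\{t_0,1/\tau\},\qquad\delta=\frac{8}{(\kappa\underline t)^2}\le10^{-5}.
\]
We show by induction that, for $k\le\kappa/8$,
\[
t_k\ge\underline t,\qquad1-4k/\kappa\le y_k\le1,\qquad|z_k-z_*|\le0.15+2k\delta .
\]
These hold at $k=0$. They imply $y_k\ge1/2$, which gives both conclusions. Since $2k\delta\le0.002$, they also imply $z_k\in[\frac12,\frac32]$.

Assume they hold at $k$. Then $\|v\|\ge\kappa t_k/4\ge\sqrt{m_k}$, so $(x_k,y_k)$ moves by $-t_kv/\|v\|$. Hence $y_k$ decreases by at most $4/\kappa$. Put $\alpha=\kappa|x_k|/\|v\|\in[1-\delta,1]$ and $\beta=y_k/\|v\|$. The sign of $x_k$ flips, and $z_{k+1}=(t_k/t_{k+1})(2\alpha-z_k)$.

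At an expanding step, $t_{k+1}\ge t_k$. Since $z_*=e^{-\gamma}(2-z_*)$, we also get $|z_{k+1}-z_*|\le|z_k-z_*|+2\delta$.

For a contracting step, resolve the mean of the two gradients along $v$ and perpendicular to $v$. This gives
\[
s_k^2=\Big(1-\frac{\alpha(\alpha^2+\beta^2/\kappa)}{z_k}\Big)^2+\Big(\frac{\kappa-1}{\kappa}\cdot\frac{2\alpha^2y_k}{z_k\tau t_k}\Big)^2\le\frac1{100}.
\]
The second term forces $\tau t_k\ge6$, so $t_{k+1}\ge1/\tau$. The first forces $z_k\in[0.9,1.12]$, so $|z_{k+1}-z_*|\le0.15$. This completes the induction.
\end{proof}

The two regimes can be compared with identical parameters. Choose $\gamma$, $\tau$ and $t_0$ by Assumption~\ref{ass:par} with $p=1/2$, $\Lambda=\log(3+\kappa)$ and $\Delta=1$. The point $Y=u\,(0,1)$ shows that this $\Delta$ is admissible. Both $\tau$ and $1/t_0$ are $O(\log\kappa)$, so Theorem~\ref{thm:fine} applies for large $\kappa$. From the same initial point, fine steps then need more than $\kappa/8$ iterations to reach distance $1/4$. Coarse steps that satisfy Assumption~\ref{ass:R} need $O(\log\kappa)$.

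\section{Conclusions}

On valleys of the form \eqref{eq:problem}, the outer product of a single coarse gradient does the work of the leading part of the Hessian. Simba then moves along an arbitrary smooth floor at a rate that depends on the steepness of the walls only through a logarithm. The random coarse model, introduced to reduce cost, is what makes this possible.

The results have limits. They assume exact gradients, an exact truncated SVD, no momentum, the step-size rule of Algorithm~\ref{alg}, and walls that are quadratic and equally steep for all rows. The absolute constants are far from practical. The guarantees are of first order, so the speed at which Simba leaves a saddle point on the valley floor remains open, as does the case of curved walls.

\end{document}
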